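# Concurrent Disjoint Set Union with Unsynchronized Path Compaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In concurrent disjoint set union, the compare-and-swap (CAS) that shortens a path can be replaced by a plain write without harming correctness. A delayed write can then undo earlier compaction, so the known amortized analyses fail. We determine the cost. Suppose $p$ asynchronous processes do $m$ operations on $n$ elements, $2\le p\le n\le m$, in a sequentially consistent memory, using Jayanti and Tarjan's linking by rank via double CAS. With plain writes, the worst-case total work is
$$\Theta\left(m\left(\alpha(n,m/n)+\frac{\log p}{\beta^{\log_p(m/n)}}\right)\right),$$
where $\beta=2$ for path splitting and $\beta=(1+\sqrt5)/2$ for path halving. The upper bound also covers halving with CAS, for which no correct inverse-Ackermann analysis was known to us. We give nearly matching bounds for path compression as well. If linking follows a fixed order of the elements instead of ranks, splitting and halving with plain writes can cost almost $p$ steps per operation.

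## 1 Introduction

The disjoint set union problem is to maintain a partition of $n$ elements, initially into singletons, under two operations. The operation *find*$(x)$ returns the representative of the set containing $x$, and *unite*$(x,y)$ merges the sets containing $x$ and $y$. The standard solution stores each set as a rooted tree and shortens the paths that finds traverse, by *compression*, *splitting*, or *halving*. With linking by rank, each of these rules does $m\ge n$ operations sequentially in $O(m\alpha(n,m/n))$ time [10, 11].

Anderson and Woll [2] proposed a wait-free concurrent algorithm that does halving with CAS. Jayanti and Tarjan [7, 8] found that its analysis overlooks interference between processes: the grandparent of a node can move down. They left halving without a comparable work bound and turned to splitting. For *two-try splitting*, which does two CAS instructions per node, they proved the tight bound
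$$\Theta\left(m\left(\alpha\left(n,\tfrac m{np}\right)+\log\left(1+\tfrac{np}m\right)\right)\right).$$
For *one-try splitting* they proved the same upper bound with $p^2$ in place of $p$. Both proofs rest on the fact that CAS only moves parents up.

Correctness does not need this fact, and programmers have taken advantage of that. The connected components code of Jaiganesh and Burtscher [6] does a form of splitting with plain writes. Alistarh, Fedorov, and Koval [1] observed that plain writes preserve correctness and evaluated them experimentally. But a process that sleeps just before a write can erase all the compaction done at that node in the meantime. Other processes can then read the restored pointer and prepare to erase the next round of work. We know of no amortized analysis that allows for this.

We ask: **how much efficiency does the CAS in path compaction buy?**

Let $t=\log_p(m/n)$, and let $\varphi$ be the golden ratio. Assume sequentially consistent memory and the deterministic linking by rank of [8]. We prove the following worst-case bounds for compaction with plain writes.

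| Rule | Amortized work per operation |
|---|---|
| Splitting | $\Theta(\alpha(n,m/n)+2^{-t}\log p)$ |
| Halving | $\Theta(\alpha(n,m/n)+\varphi^{-t}\log p)$ |
| Compression | $O(\alpha(n,\frac m{np^2})+\log(1+\frac{np^2}m))$ and $\Omega(\alpha(n,\frac mn)+\log(1+\frac{np^2}m))$ |

Thus if $m\le np^{1-\eta}$ for a fixed $\eta>0$, splitting and halving with plain writes meet the bound of two-try splitting. On denser instances the CAS matters. The logarithmic term of two-try splitting becomes constant at $m/n=p$. With plain writes it remains $\Theta(\log p)$ at every density polynomial in $p$, and becomes constant only near $m/n=p^{\lg\lg p}$.

The bounds also separate splitting from halving. Jayanti and Tarjan [7] observed that concurrent halving can imitate splitting, and so is no better. With plain writes it is strictly worse. If $p=n$ and $t=\lg\lg n$, splitting costs $\Theta(1)$ per operation and halving costs $\Theta((\log n)^{1-\lg\varphi})$, where $1-\lg\varphi\approx0.306$.

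The upper bounds hold for any linking method that is *balanced* in the sense of Section 3. Those for splitting and halving also hold with CAS. In particular, halving with CAS and balanced linking takes $O(m(\alpha(n,m/n)+\log p))$ work. Some condition on linking is necessary: with linking by a fixed index, plain writes can cost $\Omega(p^{1-\eta})$ per operation at every polynomial density.

Section 2 describes the model, and Section 3 the algorithms. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 lists open problems.

## 2 Concurrency Model

There are $p$ asynchronous processes, each doing one set operation at a time. An execution is a sequence of atomic steps on a shared memory, interleaved by an adversarial scheduler. In particular, the memory is sequentially consistent. Links may use CAS and its two-location form, DCAS. The *total work* is the number of steps taken to complete all $m$ operations. A *time* is a point between steps, and an *interval* is a set of consecutive steps.

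We assume $2\le p\le n\le m$, write $\lg$ for the base-two logarithm, and put $t=\log_p(m/n)$. As in [8], Ackermann's function is given by $A_0(z)=z+1$, $A_{k+1}(0)=A_k(1)$, and $A_{k+1}(z+1)=A_k(A_{k+1}(z))$, and
$$\alpha(n,d)=\min\{k>0 : A_k(\lfloor d\rfloor)>n\}.$$
The function $A_k(z)$ is strictly increasing in both arguments. Also $A_{k+1}(z)=A_k^{(z+1)}(1)$, where the superscript denotes iteration.

## 3 Data Structure and Algorithms

Each node $x$ has a parent pointer $x.p$, with $x.p=x$ at a root. Splitting and halving differ in one line:

```
find(x):
  u = x
  repeat
    v = u.p;  if v = u then return u
    w = v.p;  if w = v then return v
    u.p = w
    u = v (splitting)   or   u = w (halving)
```

A find with compression follows parent pointers from $x$, recording nodes $y_0=x,y_1,\dots,y_k$, until it reads $y_k.p=y_k$. It then writes $y_i.p=y_k$ for each $i\le k-2$, in any order, and returns $y_k$.

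Under each rule we call a write to $u.p$ an *update*, and say that the find *visits* $u$. Unites are done as in [2, 8]:

```
unite(x, y):
  u = find(x);  v = find(y)
  while u ≠ v do { link(u, v);  u = find(u);  v = find(v) }
```

A call of *link* is an *attempt*. It takes $O(1)$ steps. The only parent change it can make is to atomically turn one of its arguments, if that is still a root, into a child of the other. We require that successful links form no cycle. The total work is $O(1)$ per operation, attempt, and visit.

The edges created by all the links of an execution form its *union forest*. We write $x<y$, and say $y$ is *above* $x$, if $y$ is a proper ancestor of $x$ in this forest. Let $h(x)$ be the height of $x$ in the forest, and let $n_k$ be the number of nodes of height at least $k$.

**Lemma 1.** *At all times, $x.p=x$ if $x$ has not been made a child by a link. Otherwise $x.p$ is a proper ancestor of $x$ in the forest of links done so far. A find returns the root of its tree at the time of its last read. The algorithms are linearizable.*

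*Proof.* The first two claims follow by induction on steps. An update writes only to a node already seen to be a child, and it writes a node reached from there by parent pointers. The third claim follows from these. Linearize a find at its last read. Linearize a unite at its successful link if it has one, and at its last step otherwise. ∎

We call a linking method *balanced* if there are constants $C,\varepsilon>0$ such that:

- **(B1)** $n_k\le Cn2^{-2\varepsilon k}$ for all $k$;
- **(B2)** the number of attempts is at most $Cm\lg(2+np/m)$.

Our main example is *linking by rank via DCAS* [8, Section 5.1]. Every node has a rank, initially zero. An attempt *link*$(u,v)$ reads both ranks. If they differ, a CAS makes the node of smaller rank a child of the other, provided it is still a root of that rank. If they are equal, a DCAS makes $u$ a child of $v$ and increments the rank of $v$, provided both are still roots of that rank.

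The next two lemmas are essentially from [8]. We include proofs to show that plain writes do not affect them. The finds of a unite form two *sides*, those computing $u$ and those computing $v$. A find invoked on its own is a side by itself. The nodes visited along a side are distinct and lie on one path of the union forest.

**Lemma 2.** *Linking by rank via DCAS is balanced, and each operation takes $O(\log n)$ steps.*

*Proof.* Only roots change rank, and just after a link the parent has greater rank than the child. Thus links form no cycle, and $h(x)$ is at most the final rank of $x$. A node reaching rank $k+1$ leaves another node at rank $k$ forever, so at most $n/2^k$ nodes reach rank $k$. This gives (B1).

After an attempt, one of its arguments has *changed*: it has become a child since the preceding find saw it as a root, or its rank has risen during the attempt. Charge the attempt to this change. A change is charged at most once by each operation in progress when it occurs, and by no other operation.

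Define the rank of a change to be the rank of the node just before it. A side is charged for at most two changes of each rank, one of each kind. In all there are at most $n/2^k$ changes of rank $k$. For any integer $r\ge0$, the number of attempts is therefore at most $4rm+2pn/2^r$. Taking $r=\lceil\lg(2+np/m)\rceil$ gives (B2). Since ranks are at most $\lg n$, an operation makes $O(\log n)$ attempts and visits. ∎

**Lemma 3.** *For each integer $r\ge0$, there are at most $2rm$ visits to nodes of height less than $r$, and at most $2m+2pn_r$ finds visit a node of height at least $r$.*

*Proof.* There are at most $2m$ sides, and each visits at most $r$ nodes of height less than $r$.

Consider a find that visits a node of height at least $r$ and is not the first on its side to do so. It starts at a node $z$ of height at least $r$ that the previous find saw as a root, and it returns a node above $z$. Charge it to $z$. Only the at most $2p$ sides in progress when $z$ becomes a child can charge $z$, each at most once. ∎

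## 4 Upper Bounds

Throughout this section linking is balanced. Our estimates hold execution by execution and are linear in the $n_k$ and the number of attempts. Thus if a randomized method satisfies (B1) and (B2) in expectation against some scheduler, the work bounds hold in expectation against that scheduler.

We treat splitting and halving together by setting
$$(\sigma,\beta)=(1,2)\ \text{ for splitting},\qquad(\sigma,\beta)=(2,\varphi)\ \text{ for halving}.$$
In both cases $\beta^{-1}+\beta^{-\sigma}=1$.

The plan is to cut the execution into intervals in which no permanent progress is made. In such an interval, every long path soon enters a small set of nodes. The scheduler can recycle the pointers in that set, but each factor of about $p$ in the number of reuses multiplies the distance they span by $\beta$.

### 4.1 Levels and Counts

We use levels and counts like those of the sequential analysis [4, 9]. Fix an integer $\delta\ge1$, and let
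$$a=\alpha(n,\delta)+1,\qquad\rho(x)=h(x)+\delta .$$
For $x<y$, the *level* $\lambda(x,y)$ is the largest $k$ such that $A_k(\rho(x))\le\rho(y)$. For this $k$, the *index* is the largest $i$ such that $A_k^{(i)}(\rho(x))\le\rho(y)$. The *count* is $c(x,y)=k\rho(x)+i$. We put $c(x,x)=0$.

**Lemma 4.**

1. *If $x<y$, then $0\le\lambda(x,y)<a$ and $1\le c(x,y)\le a\rho(x)$.*
2. *If $x\le x'<y'\le y$, then $\lambda(x',y')\le\lambda(x,y)$ and $c(x,y')\le c(x,y)$.*
3. *If $x<y<z$ and $c(x,y)=c(x,z)$, then $\lambda(y,z)<\lambda(x,y)=\lambda(x,z)$.*

*Proof.* Levels are defined because $\rho(y)\ge\rho(x)+1$. Since $A_a(\delta-1)\ge A_2(\delta-1)>2\delta$, we have
$$A_a(\rho(x))\ge A_a(\delta)\ge A_{a-1}(2\delta)\ge A_{a-1}(\delta)+\delta>n+\delta>\rho(y).$$
So levels are less than $a$. At level $k$ the index lies between $1$ and $\rho(x)$, because $A_k^{(\rho(x)+1)}(\rho(x))\ge A_{k+1}(\rho(x))>\rho(y)$. Thus for fixed $x$, counts order the pairs (level, index) lexicographically. Parts 1 and 2 follow.

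In part 3, the pairs $(x,y)$ and $(x,z)$ have the same level $k$ and index $i$. If $\lambda(y,z)\ge k$, then $\rho(z)\ge A_k(\rho(y))\ge A_k^{(i+1)}(\rho(x))$, a contradiction. ∎

Define $\Phi_r=a\sum_{h(x)\ge r}\rho(x)$. By (B1),
$$\Phi_r\le a\delta\sum_{k\ge r}(k+1)n_k=O(a\delta n2^{-\varepsilon r}).\tag{1}$$

### 4.2 Quiet Intervals

Until Section 4.5, compaction is splitting or halving. Each link or update that stores $y$ in $x.p$ creates a *version* with *tail* $x$ and *head* $y$. The version is *current* until the next store to $x.p$. Distinct stores create distinct versions, even if they store the same value.

A visit to $u$ consists of three steps. It reads a *first version* $(u,v)$, reads a *second version* $(v,w)$, and updates $u.p$. The two versions read are the *sources* of the version stored. The update *moves* the process to $v$ under splitting and to $w$ under halving. The *position* of a process in a find is the value of $u$ in the iteration containing its next step.

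For generality, we allow an update to store nothing if its first version is no longer current. This includes the use of CAS$(u.p,v,w)$ as the update. In every case the following holds.

> **(P)** After a visit, its first version is not current. Hence a version is the first version of at most $p$ visits.

The sequential analysis of halving [11] follows the grandparent of each node. Here neither parents nor grandparents are monotone, so we use the future of the execution. Let $\Gamma_\tau(x)$ be the *lowest value that $x.p.p$ takes at time $\tau$ or later*. This can only move up as $\tau$ increases.

An *event* at $x$ is a step that increases $c(x,\Gamma_\tau(x))$. The link that makes $x$ a child is an event at $x$. By Lemma 4 there are at most $\Phi_r$ events at nodes of height at least $r$. An interval containing none of them is *$r$-quiet*.

Let $J$ be an interval, starting at time $\tau_0$ and ending at time $\tau_1$.

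- A visit is *inside* $J$ if its three steps are in $J$.
- A version is *used* in $J$ if a visit inside $J$ reads it.
- A used version is *new* if a visit inside $J$ stored it, and *old* otherwise.
- The *depth* of $J$ is the greatest number of edges on a directed path of used versions.
- A node is *hot* if it is the position of some process at $\tau_0$ or $\tau_1$. There are at most $2p$ hot nodes.

Repeatedly replacing new versions by their two sources *unfolds* a used version into a path of old versions with the same ends. The length of this path is the *weight* of the version. The total weight of any path of used versions is at most the depth of $J$.

**Lemma 5.** *If $J$ is $r$-quiet, every path of $3a+3$ old versions that starts at height at least $r$ contains a hot node.*

*Proof.* Suppose $x_0,\dots,x_k$ is such a path with no hot node, where $k=3a+3$. For $i<k$, node $x_i$ is a child throughout $J$, and every store to $x_i.p$ during $J$ belongs to a visit inside $J$. The old version $(x_i,x_{i+1})$ must therefore be current at $\tau_0$.

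No visit to a path node is in progress at $\tau_0$ or $\tau_1$. Induction on stores gives two facts for all $i<k$:

**(a)** Every node stored in $x_i.p$ after $\tau_0$ is above $x_{i+1}$, and is either on the path or above $x_k$.

**(b)** After $\tau_1$, the value of $x_i.p$ is never below its value at $\tau_1$.

Call an index $i\le k-2$ *good* if some visit to $x_i$ is inside $J$. By (P) and (a), if $i$ is good then $x_i.p\ge x_{i+2}$ from $\tau_1$ on.

Suppose an update in $J$ moves a process to $x_i$, where $i\le k-2$. We claim that $i$ is good. Since $x_i$ is not hot, the process completes its iteration at $x_i$ within $J$. If it reads the version that was current at $\tau_0$, the iteration is a visit, because $x_{i+1}$ is a child. Otherwise a visit inside $J$ has already updated $x_i.p$.

Each version on the path is the first or second version of a visit inside $J$. It follows that under splitting every $i\le k-2$ is good. Under halving, at least one of any two consecutive such indices is good.

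Next we show that
$$\Gamma_{\tau_1}(x_i)\ge x_{i+4}\quad\text{for every good }i\le k-4.\tag{2}$$
Let $y$ be the parent of $x_i$ at some time from $\tau_1$ on. By (a) there are three cases.

- If $y\ge x_{i+4}$, then $y.p\ge x_{i+4}$.
- If $y=x_{i+3}$, then $y.p\ge x_{i+4}$ by (a).
- If $y=x_{i+2}$, then by (b) $x_i.p=x_{i+2}$ at $\tau_1$, so a visit inside $J$ stored this value. Under halving that visit moved its process to $x_{i+2}$. Thus under either rule $i+2$ is good, and $y.p\ge x_{i+4}$.

This proves (2).

On the other hand $\Gamma_{\tau_0}(x_i)\le x_{i+2}$. Since $J$ is quiet, $c(x_i,x_{i+2})=c(x_i,x_{i+4})$ for every good $i\le k-4$. Put $\mu_i=\lambda(x_i,x_{i+2})$. For every such $i$, Lemma 4 gives
$$\mu_{i+2}<\mu_i\qquad\text{and}\qquad\mu_{i+1}\le\lambda(x_i,x_{i+4})=\mu_i.$$

Let $i\le k-5$ be good. Either $i+2$ is good, with $\mu_{i+2}<\mu_i$, or both $i+1$ and $i+3$ are good, with $\mu_{i+3}<\mu_{i+1}\le\mu_i$. So we can decrease $\mu$ by advancing at most three places to another good index. Starting from a good $i\le1$, we can do this $a$ times, since $1+3(a-1)=k-5$. But $\mu$ takes only $a$ values. ∎

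### 4.3 Reducing the Depth

In the next two lemmas, $J$ is $r$-quiet and has depth at most $L$, where $L\ge1$ is an integer. Put $q=8pL$.

The *core* $H$ consists of the hot nodes of height at least $r$, together with all nodes reachable from them by old versions. By unfolding, a used version with its tail in $H$ has its head in $H$.

Let $V$ be the set of used versions whose tail is in $H$ and whose head is a child. Whether a node of $H$ is a child does not change during $J$. Both sources of a new version in $V$ are in $V$.

**Lemma 6.** *We have $|H|\le6pL$, and $V$ contains at most $q$ old versions. For each version $f=(v,w)$ in $V$:*

1. *at most $p$ updates in $J$ move a process to $v$ while $f$ is current;*
2. *at most $q^\sigma$ visits inside $J$ to nodes of $H$ have $f$ as their second version.*

*Proof.* An old version with its tail in $H$ either is current at $\tau_0$ or is stored by one of the at most $p$ visits in progress at $\tau_0$. Call versions of the second kind *late*. Every node of $H$ is reached from a hot node or the head of a late version by at most $L$ versions current at $\tau_0$. Thus $|H|\le3p(L+1)\le6pL$, and $V$ has at most $|H|+p\le q$ old versions.

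Suppose a process starts an iteration at $v$ after $\tau_0$ and after $f$ is stored. If it reads $f$, the iteration is a visit, since $w$ is a child. Whether or not it reads $f$, this version is no longer current when the iteration ends. This gives part 1. It also gives part 2 for splitting, with the bound $p$, since a visit with second version $f$ is followed by an iteration at $v$.

For halving, let $\tau$ be the later of $\tau_0$ and the time just after $f$ is stored. At most $p$ of the visits in part 2 are in progress at $\tau$. Each of the others has a first version $e$, with tail in $H$ and head $v$, that is either current at $\tau$ or stored in $J$ while $f$ is current. There are at most $|H|$ versions of the first kind. There are at most $p$ of the second kind by part 1, since storing $e$ moves a process to $v$. By (P), the number of visits is at most $p+p(|H|+p)\le q^2$. ∎

Define the *generation* $\gamma(g)$ of a version $g\in V$ to be $0$ if $g$ is old. If $g$ is new, with first source $e$ and second source $f$, let
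$$\gamma(g)=\min\{\gamma(e)+1,\ \gamma(f)+\sigma\}.$$

**Lemma 7.** *A version of generation $j$ has weight at least $\beta^j$. At most $(2q)^j$ versions have generation less than $j$.*

*Proof.* Old versions have weight one. By induction on the time of storing, a new version of generation $j$ has weight at least $\beta^{j-1}+\beta^{j-\sigma}=\beta^j$.

Let $N_i$ be the number of versions of generation $i$, with $N_i=0$ for $i<0$. By (P) and Lemma 6, $N_0\le q$ and $N_i\le qN_{i-1}+q^\sigma N_{i-\sigma}$ for $i\ge1$. Hence $N_i\le2^iq^{i+1}$. Summing over $i<j$ gives the second claim. ∎

If we *mark* some steps of the execution, the maximal intervals containing no marked step are its *pieces*. Let $M(L)$ be the least number of marks that leaves every piece with depth at most $L$.

**Lemma 8.** *For integers $L\ge1$ and $r,j\ge0$,*
$$M(r+3a+5+\beta^{-j}L)\le(16pL)^{j+2}\,(M(L)+\Phi_r+1).$$
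*If every update is a CAS, then also $M(r+3a+5)\le(16pL)^4(M(L)+\Phi_r+1)$.*

*Proof.* Start with $M(L)$ marks that give depth at most $L$, and mark all events at height at least $r$. This leaves at most $M(L)+\Phi_r+1$ pieces, each $r$-quiet and of depth at most $L$.

Consider one such piece $J$. The terms old, weight, $H$, and $V$ refer to $J$ for the rest of the proof. Call a version in $V$ *light* if its generation is less than $j$. For each light version $f$, mark the following steps of $J$:

- **(i)** the steps that store and overwrite $f$;
- **(ii)** the updates that move a process to the tail of $f$ while $f$ is current;
- **(iii)** the updates of visits inside $J$ to nodes of $H$ that have $f$ as their second version.

By Lemmas 6 and 7, this adds at most $(2q)^j(2+p+q^2)\le(2q)^{j+2}-1$ marks to $J$. So the total number of marks is within the stated bound.

Let $I\subseteq J$ be a resulting piece. Consider a path $y_0,\dots,y_k$ of versions $g_i=(y_{i-1},y_i)$ used in $I$, with $k>r+3a+5$. Node $y_r$ has height at least $r$. Unfolding the path from $y_r$ to $y_{r+3a+3}$ and applying Lemma 5 shows that $y_i\in H$ for all $i\ge r+3a+3$.

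Let $r+3a+5\le i\le k-1$. Then $g_i\in V$. Suppose $g_i$ is light. By (i) it is current throughout $I$, so by (P) it is not the first version of a visit inside $I$.

- Under splitting, the visit inside $I$ that reads $g_i$ moves its process to $y_{i-1}$. Its update is marked by (ii).
- Under halving, take a visit inside $I$ that reads $g_{i-1}$. If $g_{i-1}$ is its second version, it moves its process to $y_{i-1}$, and its update is marked by (ii). Otherwise it is a visit to $y_{i-2}\in H$ with second version $g_i$, and its update is marked by (iii).

Each case is impossible, since $I$ contains no marked step. Thus $k-(r+3a+5)$ versions on the path have weight at least $\beta^j$. Their total weight is at most $L$, so $k\le r+3a+5+\beta^{-j}L$.

If every update is a CAS, the successive parents of a node strictly increase. A version is then determined by its ends, so $|V|\le|H|^2\le(2q)^2$. Declare all of $V$ light. The count of marks for $j=2$ applies, and the argument above gives $k\le r+3a+5$. ∎

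### 4.4 The Total Work Bound

Let $d=m/n$, and choose $\delta=\lceil\lg(2d)\rceil$. For $k\ge2$ we have $A_{k+1}(\delta)\ge A_k(A_3(\delta-1))\ge A_k(2^\delta)$. Therefore $a\le\alpha(n,d)+3$.

We apply Lemma 8 in two stages. The first uses the scarcity of high nodes to bring the depth down to $O(a+\log p)$.

**Lemma 9.** *There is an integer $L_0=O(a+\log p)$ such that $M(L_0)=O(\delta n/p)$.*

*Proof.* Let $L\ge12a+20$ be a multiple of four. Apply Lemma 8 with $2L$ in place of $L$, with $r=L/4$, and with $j=3$. Since $\beta^3>4$, we obtain
$$M(L)\le(32pL)^5\,(M(2L)+2\Phi_{L/4}).$$
Here we have absorbed the additive $1$. This is valid because either $\Phi_{L/4}\ge1$, or no node has height $L/4$ and $M(L)=0$.

Let $L_0=4\lceil C'(a+\lg p)\rceil$ for a large constant $C'$. Since $M(L)=0$ for $L\ge n$, iterating gives
$$M(L_0)\le2\sum_{i\ge0}(32p2^iL_0)^{5(i+1)}\,\Phi_{2^iL_0/4}.$$
If $C'$ is large enough, then $5(i+1)\lg(32p2^iL_0)\le\varepsilon2^iL_0/8$ for every $i\ge0$, and $\varepsilon L_0/8\ge a+\lg p$. By (1), the sum is $O(a\delta n2^{-\varepsilon L_0/8})=O(\delta n/p)$. ∎

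The second stage spends the additional marks that a dense instance can afford.

**Lemma 10.** *There is a number $D=O(a+\beta^{-t}\log p)$ such that $M(D)=O(m/p)$. If every update is a CAS and $t\ge7$, we can take $D=O(a)$.*

*Proof.* If $t<5$ or $a\ge\lg p$, take $D=L_0$ and use $\delta=O(d)$. Otherwise $L_0=O(\log p)$. Let
$$j=\min\{\lfloor t\rfloor-5,\ \lceil\log_\beta L_0\rceil\},\qquad D=3a+5+\beta^{-j}L_0 .$$
Then $D$ has the stated size. Also $a(16L_0)^{j+2}=2^{O((1+\lg\lg p)^2)}=O(p)$. Lemma 8 with $r=0$, together with Lemma 9 and (1), gives
$$M(D)=O\big((16pL_0)^{j+2}a\delta n\big)=O(p^{j+3}\delta n).$$
Since $d\ge p^{j+5}$ and $z/\lg(4z)$ is increasing for $z\ge1$,
$$d/\delta\ge p^{j+5}/\lg(4p^{j+5})=\Omega(p^{j+4}).$$
Hence $M(D)=O(dn/p)=O(m/p)$.

For the CAS case, use the second bound of Lemma 8 and the same calculation with $j=2$. ∎

**Theorem 1.** *With balanced linking, splitting or halving takes*
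$$O\big(m(\alpha(n,m/n)+\beta^{-t}\log p)\big)$$
*total work, whether updates are plain writes or CAS instructions. If every update is a CAS and $m\ge np^7$, the total work is $O(m\alpha(n,m/n))$.*

*Proof.* By (B1), we can choose $r=O(\log(2+np/m))$ with $n_r=O(m/p)$. By (B2) and Lemma 3, the attempts and the visits to nodes of height less than $r$ number $O(m\log(2+np/m))$. This is $O(m)$ if $t\ge1$, and $O(m\beta^{-t}\log p)$ if $t<1$.

By Lemma 3, the remaining visits belong to $F=O(m)$ finds. Mark $M(D)$ steps as in Lemma 10. At most $p$ finds are in progress at each marked step. So at most $pM(D)$ visits are inside no piece, and there are at most $F+pM(D)$ pairs consisting of one of these finds and a piece in which it takes a step.

The visits of one find inside one piece traverse a path of used versions, so they number at most $D$. The total is at most $D(F+pM(D))+pM(D)=O(mD)$. ∎

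### 4.5 Compression

Compression is easier to analyze, because a process that reads an outdated pointer still writes a recent root.

**Theorem 2.** *With balanced linking, compression with plain writes takes total work*
$$O\left(m\left(\alpha\left(n,\tfrac m{np^2}\right)+\log\left(1+\tfrac{np^2}m\right)\right)\right).$$

*Proof.* Choose $\delta=\max\{1,\lfloor m/(np^2)\rfloor\}$. Let $r\ge0$ be the least integer with $2^{-\varepsilon r}\le m/(np^2)$. Then $n_r=O(m/p^2)$ and $\Phi_r=O(am/p^2)$. By (B2) and Lemma 3, it suffices to count visits to nodes of height at least $r$, and these belong to $O(m)$ finds.

A find *commits* at its last read. For a child $x$, let $T(x)$ initially be its parent in the union forest. Whenever a find that visits $x$ commits, set $T(x)$ to the root it has found. By Lemma 1, $T(x)$ only moves up, and $x.p\le T(x)$ at all times.

A *phase* of $x$ is a maximal period in which $c(x,T(x))$ is constant. A commit that increases this count belongs to the new phase. Nodes of height at least $r$ have at most $\Phi_r$ phases in all.

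Consider a find with path $y_0,\dots,y_k$ and its visit to $x=y_i$. Assign the visit to the phase of $x$ in which the find reads $x.p$. There are three cases.

*Case 1: $c(x,y_{i+1})<c(x,T(x))$ at the read.* The version read was not stored by a find that committed in this phase. It was therefore current when the phase began, or was stored by a find then in progress. There are at most $p+1$ such versions. A process reads each in at most one visit, since it overwrites $x.p$ before its next find. This case occurs at most $p(p+1)$ times per phase.

*Case 2: Case 1 does not hold, and $c(x,y_k)>c(x,y_{i+1})$.* The phase ends by the time the find commits. This case occurs at most $p$ times per phase.

*Case 3: $c(x,y_k)=c(x,y_{i+1})$.* By Lemma 4, $\lambda(y_{i+1},y_k)<\lambda(y_i,y_k)$. Since $\lambda(y_i,y_k)$ is non-increasing in $i$, this case occurs fewer than $a$ times per find.

The total is $O(p^2\Phi_r+am)=O(am)$. ∎

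## 5 Lower Bounds

Our schedules use two known devices. We hold processes just before their writes, as in the covering argument of Burns and Lynch [3]. We also run identical finds in lock-step on binomial trees, as in [8]. The additional idea is to use one held write to prepare many more. Nesting this construction shows that the recurrence in Lemma 7 is essentially attained.

**Lemma 11.** *Suppose that no operation is in progress and that some path of $L$ parent pointers ends at a root. Let $s\ge1$ be an integer, and suppose $q=\lfloor p/(4L)\rfloor\ge2$ and $K=\lfloor L/\beta^{s+1}\rfloor\ge1$. For splitting or halving with plain writes, there is a schedule of $q^s$ rounds of finds on this path with the following property. Each round starts at most $p/2$ finds, and at least $p/8$ of them read at least $K$ pointers each.*

*Proof.* **Blocks.** A *block of type* $0$ is an edge of the path. A block of type $j\ge1$ consists of a block of type $j-1$ followed by one of type $\max\{j-\sigma,0\}$. The two parts meet at its *joint*. By induction, a block of type $j$ has at most $\beta^{j+1}$ edges.

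Take $K$ consecutive blocks of type $s$ ending at the root, divide them recursively, and ignore the rest of the path. From now on "block" means one of the blocks so obtained. Fewer than $L$ of them have positive type.

For a non-root node $x$, consider the largest block starting at $x$. Its type is the *grade* of $x$, and its last node is the *successor* of $x$. The root has grade $s$. We need three facts.

**(a)** The joint of a block of type $j$ has grade $\max\{j-\sigma,0\}$, and its successor is the last node of the block. This holds because the second part is the largest block starting at the joint.

**(b)** The last node of a block of type $j$ has grade at least $j+1-\sigma$. Indeed, the largest block ending there either has type $s$ or is the first part of a block of type at least $j+1$.

**(c)** The successor of $x$ has grade at least that of $x$. If $x$ starts a block of type $s$, both have grade $s$. Otherwise $x$ is a joint, and (a) and (b) apply.

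**The schedule.** Give each block of positive type a *team* of $q$ processes, and reserve $qL$ other processes as *runners*. This uses at most $2qL\le p/2$ processes.

Suppose the first node of a block points to its joint, and the joint points to its last node. We can then *load* its team: every member starts a find at the first node and does two reads. Each member is now about to make the first node point to the last. To *fire* the block is to let one member do this write and then pause it again.

A member of a team of type $j$ that has fired is positioned at the joint under splitting, and at the last node under halving. By (a) and (b), its position has grade at least $j-1$.

Number the rounds $R=0,\dots,q^s-1$. In round $R$, let $i\ge0$ be the least integer such that $q^{s-i}$ divides $R$. Thus $i=0$ only if $R=0$. The round has three stages.

1. If $R>0$, let all members of teams of type greater than $i$ finish their finds.
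2. For $j=i,\dots,s$ in order: if $j\ge1$, fire every block of type $j$; then, if $j<s$, load every team of type $j+1$.
3. Let the runners do one find each from the lowest node, in lock-step.

A team of type $j$ is loaded when $q^{s-j+1}$ divides $R$, and its block is fired when $q^{s-j}$ divides $R$. So each loading is followed by exactly $q$ firings, and all members have fired when Stage 1 releases them.

**The loadings are possible.** We maintain the following invariant. At the end of a round, each node of grade less than $s$ points to its successor, and each node of grade $s$ points to a node of grade $s$.

Let $R>0$. By the invariant and (c), the set of nodes of grade at least $i$ is closed under parent pointers. The processes released in Stage 1 are positioned in this set. They stay in it and keep it closed, so they change no pointer outside it. Thus at the start of Stage 2, every node of grade less than $\max\{i,1\}$ points to its successor. This also holds when $R=0$.

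Consider the loading of a block of type $j+1$. Its first node points to its joint, either because its first part has just been fired or because $j=0$ and the path is untouched. Its joint has some grade $j'\le j$. If $j'<\max\{i,1\}$, the joint has pointed to its successor since the start of Stage 2. Otherwise it was made to do so when the blocks of type $j'$ were fired, and no block of larger type starts there. By (a), the loading is possible.

For the same reasons, every non-root node points to its successor after Stage 2. The runners therefore face a path of $K$ pointers through the nodes of grade $s$. In lock-step they all read the same values, so each reads all $K$ pointers. Their writes preserve the invariant. Finally, there are $qL\ge p/8$ runners, and no process starts more than one find in a round. ∎

**Theorem 3.** *With linking by rank via DCAS, the worst-case total work of splitting or halving with plain writes is*
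$$\Theta\big(m(\alpha(n,m/n)+\beta^{-t}\log p)\big).$$

*Proof.* The upper bound follows from Lemma 2 and Theorem 1.

Fredman and Saks [5] showed that every sequential set union algorithm with $O(\log n)$-bit words needs $\Omega(m\alpha(n,m/n))$ memory accesses for some sequence of $m\ge n$ operations. Running such a sequence on one process gives the first term.

For the second term, we may assume that $\beta^{-t}\lg p$ exceeds a large constant, since otherwise the term is $O(m)$. Then $p$ is large and $t=O(\log\log p)$. Let $L=\lfloor\lg p\rfloor-1$ and $s=\lceil t\rceil+1$. In the notation of Lemma 11,
$$q^s\ge\frac{p^s}{(8L)^s}\ge p^{s-1}\ge\frac mn,\qquad K=\Omega(\beta^{-t}\log p).$$

A unite of two roots, run alone, does no compaction. By uniting roots in pairs for $L$ stages, we can turn $2^L\le p/2$ singletons into a binomial tree, which has a path of $L$ pointers. There are enough nodes for at least $n/p$ such trees. By Lemma 11 they support at least $(n/p)q^s\ge m/p$ rounds in all.

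Run $\lfloor m/p\rfloor$ rounds. Build each tree when it is needed, and let all paused finds finish on leaving it. A round involves at most $p$ operations, including any tree construction, and takes $\Omega(pK)$ work. Add finds to bring the number of operations to $m$. The total work is $\Omega(mK)$. ∎

**Theorem 4.** *With linking by rank via DCAS, the worst-case total work of compression with plain writes is*
$$\Omega\left(m\left(\alpha(n,m/n)+\log\left(1+\tfrac{np^2}m\right)\right)\right).$$

*Proof.* The first term follows as in Theorem 3. For the second, we may assume that $z=np^2/m$ exceeds a large constant. Let $L=2\lfloor(\lg z)/8\rfloor$, so that $2^L\le z^{1/4}\le\sqrt p$. Let $q=\lfloor p/(2L)\rfloor$.

Build a binomial tree on $2^L$ nodes in which a chosen node $x_i$ becomes a child of $x_{i+1}$ in stage $i+1$, for $0\le i<L$. For $0\le i<L/2$, just after stage $2i+2$, start $q$ finds at $x_{2i}$. Pause each before its only write, which is $x_{2i}.p=x_{2i+2}$. This holds at most $p/4$ processes.

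Once the tree is built, it supports $q$ rounds. A round releases one held write for each $i$, and then runs $\lfloor p/2\rfloor$ finds from $x_0$ in lock-step. Each of these reads at least $L/2$ pointers. A round involves at most $p$ operations, including any tree construction.

The number of rounds available over all trees is
$$\lfloor n/2^L\rfloor q=\Omega\left(\frac mp\cdot\frac{z^{3/4}}{\lg z}\right),$$
which is at least $m/p$ for large $z$. Running $\lfloor m/p\rfloor$ rounds as in Theorem 3 takes $\Omega(mL)$ work. ∎

Our last result shows that a condition on linking is needed. *Linking by index* [8] fixes a total order of the nodes, and an attempt uses CAS to make its smaller argument a child of the larger.

**Theorem 5.** *Fix constants $0<\eta<1$ and $b\ge1$, and let $m\le np^b$. With linking by index in an order known to the adversary, the worst-case total work of splitting or halving with plain writes is $\Omega(mp^{1-\eta})$.*

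*Proof.* We may assume that $p$ is large. Let $L=\lfloor p^{1-\eta}\rfloor$ and $s=\lceil2b/\eta\rceil$. Uniting $L+1\le p/2$ nodes consecutively in increasing order builds a path of $L$ pointers. In Lemma 11 we have $q\ge p^{\eta/2}$, so $q^s\ge m/n$. Since $s$ is constant, $K=\Omega(L)$. Proceed as in Theorem 3. ∎

By contrast, with CAS updates the same algorithms take $O(m+pn^2)$ work. There are fewer than $n^2$ versions, each the first version of at most $p$ visits. There are at most $pn$ attempts, since each leaves its smaller argument a child. For $p=n$ and $m=n^3$, removing the CAS thus raises the amortized cost from $O(1)$ to $\Omega(n^{1-\eta})$.

## 6 Remarks and Open Problems

With balanced linking, path compaction needs no synchronization to come within an additive $O(\log p)$ per operation of the sequential bound. The difference between splitting and halving comes from Lemma 6. A splitting process goes on to overwrite the second pointer it reads. A halving process steps over that pointer, which can then be reused about $p^2$ times instead of $p$. This replaces doubling by the Fibonacci recurrence.

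We have assumed sequential consistency. Our lower bounds carry over to any weaker memory model, but our upper-bound proofs do not cover such models. The speedups measured in [1] came from omitting memory barriers as well as CAS, so it would be useful to extend Theorem 1 to memories with store buffers.

The bounds of Theorems 2 and 4 differ in the second argument of $\alpha$, and we have not closed this gap. Nor have we tried to optimize the density $p^7$ at which halving with CAS attains the sequential bound. Whether halving with CAS matches two-try splitting at every density remains open.

## References

1. D. Alistarh, A. Fedorov, and N. Koval. In search of the fastest concurrent union-find algorithm. *OPODIS*, 2019. arXiv:1911.06347.
2. R. J. Anderson and H. Woll. Wait-free parallel algorithms for the union-find problem. *STOC*, 1991.
3. J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation* 107, 1993.
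4. T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd ed., Section 21.4. MIT Press, 2009.
5. M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.
6. J. Jaiganesh and M. Burtscher. A high-performance connected components implementation for GPUs. *HPDC*, 2018.
7. S. V. Jayanti and R. E. Tarjan. A randomized concurrent algorithm for disjoint set union. *PODC*, 2016. Revised version, arXiv:1612.01514.
8. S. V. Jayanti and R. E. Tarjan. Concurrent disjoint set union. *Distributed Computing* 34, 2021. Section numbers refer to the March 2020 version, arXiv:2003.01203.
9. D. C. Kozen. *The Design and Analysis of Algorithms*. Springer, 1992.
10. R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM* 22, 1975.
11. R. E. Tarjan and J. van Leeuwen. Worst-case analysis of set union algorithms. *Journal of the ACM* 31, 1984.
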